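\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tw}{\widetilde{\mathbf{w}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{Exact Step-Size Limits of Multi-task Partial Diffusion APA without the Independence Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
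\maketitle

\begin{abstract}
Partial diffusion lowers the communication load of a multi-task adaptive network by letting each node send only some entries of its estimate. The known analysis of the resulting affine projection algorithm (APA) treats successive data matrices as independent and gives an explicit step-size bound only in the mean sense. In this paper we remove the independence assumption and find the exact step-size limit below which the algorithm is mean-square stable for all networks, all projection orders and all jointly exciting data. We do this for uncoordinated, coordinated and periodic entry selection, and the three limits are different. Below the limit, joint excitation is necessary and sufficient for stability. Above it, even the mean error can diverge. We also characterize the selection schedules that admit a guarantee of this kind. Sequential selection in general does not, and it can diverge at every positive step size. Numerical examples illustrate the results.
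\end{abstract}

\section{Introduction}
In an adaptive network, each node updates an estimate from its own stream of measurements and refines it with what its neighbors report. Diffusion strategies organize this exchange without a fusion center \cite{sayed}. When the nodes form clusters with different but related parameter vectors, the problem is called \emph{multi-task}. Estimates are then averaged within a cluster and coupled across clusters by a regularizer of strength $\eta$. LMS strategies of this type were developed in \cite{chen}, \cite{nassif}, and an APA strategy in \cite{gcfull}.

Sending whole vectors at every iteration is costly. Partial diffusion \cite{arab1}, \cite{arab2} sends only a fraction $p$ of the entries; see also \cite{harrane}. Gogineni and Chakraborty \cite{gc} applied it to multi-task APA. They obtained the mean stability condition
\begin{equation}\label{old}
0<\mu<\frac{2}{\max_k\lambda_{\max}(E\bZ_k)+2\eta p},
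\end{equation}
where $\bZ_k$ is the regularized projection matrix of node $k$. Their mean-square condition is the stability of a matrix of order $L^2N^2$, for $N$ nodes and $L$ taps. Both results take the current data to be independent of the current weights, although consecutive APA data matrices have all but one of their rows in common. They also decouple the adaptation and combination steps, which use the same selection matrices. The analysis of random link failures in \cite{nassif} makes similar assumptions.

For dependent data, the closest results build on the conditional excitation condition of Guo \cite{guo}. Xie and Guo \cite{xg1}, \cite{xg2} developed its cooperative form for single-task normalized LMS with full communication, including necessity results. Recently, Gan, Chen and Wang \cite{gan} treated a consensus filter with unbiased differential compression on a symmetric graph, under the sufficient step-size condition $\mu(1+2\eta)\le1$, where $\eta$ is the consensus gain. These results do not cover entrywise partial diffusion, whose mixing matrices vary from entry to entry and need not be symmetric.

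In this paper, we determine the exact worst-case step-size limit of the algorithm of \cite{gc} for dependent data. Let $\|\bZ_k(n)\|\le\lambda$, which always holds with $\lambda=1$. The limit is the boundary of the region
\begin{equation}\label{new}
h=\mu\eta<1,\qquad \mu\lambda\Big(1+\frac{q(h)\,h}{1-h}\Big)<2,\qquad
q(h)=\begin{cases}
p&\text{(uncoordinated)},\\[1mm]
\dfrac{p}{1-(1-p)h}&\text{(coordinated)},\\[2mm]
1&\text{(periodic)}.
\end{cases}
\end{equation}
Inside the region, mean-square stability is equivalent to joint excitation. Beyond its boundary, we construct persistently excited networks that diverge in the mean. For general selection schedules, we show that such a guarantee holds exactly when the schedule has a balance property.

The stability proof uses quadratic functions weighted by absolute probability sequences, as Touri and Nedi\'c \cite{touri} do for random averaging, and an excitation window in the manner of \cite{guo}, \cite{xg1}. The divergent examples for random selection come from a failure of passivity in the sense of \cite{willems}. The divergence of sequential selection has single-filter precedents in partial-update and proportionate filters \cite{godavarti}, \cite{rupp}.

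\section{Multi-task Learning and Problem Formulation}
Node $k\in\{1,\dots,N\}$ observes a regressor $\bu_k(n)\in\mathbb{R}^L$, $L\ge2$, and the scalar
\[
d_k(n)=\bu_k^T(n)\bw_k^\star+v_k(n).
\]
Its neighborhood is $\mathcal{N}_k$ and its cluster is $\mathcal{C}(k)$. The vectors $\bw_k^\star$ agree within each cluster. For projection order $P$, the matrix $\bU_k(n)$ has rows $\bu_k^T(n),\dots,\bu_k^T(n-P+1)$, and $\mathbf{d}_k(n)$, $\bv_k(n)$ are stacked in the same way. For $\varepsilon>0$ put
\[
\mathbf{K}_k(n)=\bU_k^T(n)\big(\varepsilon\bI+\bU_k(n)\bU_k^T(n)\big)^{-1},\qquad \bZ_k(n)=\mathbf{K}_k(n)\bU_k(n).
\]
The singular value decomposition gives $0\preceq\bZ_k(n)\preceq\bI$ and $\|\mathbf{K}_k(n)\|\le1/(2\sqrt\varepsilon)$.

\subsection{Multi-task APA with Partial Diffusion}
The entries sent by node $l$ at time $n$ are marked by a diagonal zero-one matrix $\bS_l(n)=\mathrm{diag}\{s_{l,r}(n)\}_{r=1}^L$, called its \emph{mask}. Let $\mu_k>0$ be the step sizes and $\rho_{kl}$ the regularization weights. Write $h_{kl}=\mu_k\eta\rho_{kl}$ and $h_k=\sum_lh_{kl}$. Starting from deterministic weights, the algorithm of \cite{gc} is
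\begin{equation}\label{alg}
\begin{split}
\bpsi_k(n+1)&=\bw_k(n)+\mu_k\mathbf{K}_k(n)\big[\mathbf{d}_k(n)-\bU_k(n)\bw_k(n)\big]+\sum_lh_{kl}\bS_l(n)\big[\bw_l(n)-\bw_k(n)\big],\\
\bw_k(n+1)&=\bpsi_k(n+1)+\sum_{l\ne k}a_{lk}\bS_l(n)\big[\bpsi_l(n+1)-\bpsi_k(n+1)\big].
\end{split}
\end{equation}
We use two assumptions.

\emph{A1 (network).} The weights $a_{lk}\ge0$ are supported on $l\in\mathcal{N}_k\cap\mathcal{C}(k)$, with $\sum_la_{lk}=1$ and $a_{kk}>0$. The weights $\rho_{kl}\ge0$ are supported on $l\in\mathcal{N}_k\setminus\mathcal{C}(k)$, with $\sum_l\rho_{kl}\le1$. (As in \cite{nassif}, the remainder is a self-weight that has no effect.) The directed graph with an edge $k\to l$ whenever $l\ne k$ and $a_{lk}+h_{kl}>0$ is strongly connected.

\emph{A2 (data and masks).} There are $\sigma$-fields $\cF_n\subset\cG_n\subset\cF_{n+1}$ such that $\bU_k(n)$ and $\bv_k(n)$ are $\cG_n$-measurable, while the family of masks at time $n$ is $\cF_{n+1}$-measurable and independent of $\cG_n$. The law of this family has some period $T_0$ in $n$. Every entry of every node has a positive probability of being sent during a period. Finally, $\|\bZ_k(n)\|\le\lambda_k$ for constants $\lambda_k\in(0,1]$.

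Thus the data may be nonstationary, dependent over time and space, and driven by earlier estimates. They only may not anticipate the random masks. The three schemes of \cite{gc}, for $0<p\le1$, are as follows.
\begin{itemize}
\item \emph{Uncoordinated (U):} the masks are i.i.d.\ over nodes and time, with $E\bS_l(n)=p\bI$.
\item \emph{Coordinated (C):} all nodes use one mask, which is i.i.d.\ over time with mean $p\bI$.
\item \emph{Periodic (P):} all masks equal $\bI$ when $T_0=1/p$ divides $n$, and they vanish otherwise.
\end{itemize}
In the first two schemes one may, for example, draw $M=pL$ entries uniformly.

\section{Performance Analysis of Multi-task APA with Partial Diffusion}
After setting up the global model, we show that the mean error can diverge beyond the limit \eqref{new}. We then prove mean-square stability below it. The letter $K$ denotes positive constants that may change from line to line, and $\be_r$ is the $r$th unit vector.

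\subsection{Network Global Model}
For each entry $r$, define $N\times N$ matrices with unit row sums and off-diagonal elements
\[
[B_r(n)]_{kl}=a_{lk}s_{l,r}(n),\qquad [R_r(n)]_{kl}=h_{kl}s_{l,r}(n).
\]
Their diagonals satisfy $[B_r(n)]_{kk}\ge a_{kk}$ and $[R_r(n)]_{kk}=1-H_{r,k}(n)$, where $H_{r,k}(n)=\sum_lh_{kl}s_{l,r}(n)\le h_k$. Let $\mathcal{B}(n)$ and $\mathcal{R}(n)$ be the $NL\times NL$ matrices that act on the $r$th entries of the nodes by $B_r(n)$ and $R_r(n)$. By \eqref{alg}, the error $\tw(n)=\mathrm{col}\{\bw_k^\star-\bw_k(n)\}$ obeys
\begin{equation}\label{err}
\begin{split}
\tw(n+1)&=\bG(n)\tw(n)-\bg(n),\qquad \bG(n)=\mathcal{B}(n)\big[\mathcal{R}(n)-\mathrm{diag}\{\mu_k\bZ_k(n)\}\big],\\
\bg(n)&=\mathcal{B}(n)\,\mathrm{col}\Big\{\mu_k\mathbf{K}_k(n)\bv_k(n)+\sum_lh_{kl}\bS_l(n)(\bw_l^\star-\bw_k^\star)\Big\}.
\end{split}
\end{equation}
The matrices $\bG(n)$ are uniformly bounded. Put $\bPhi(n,t)=\bG(n-1)\cdots\bG(t)$, with $\bPhi(t,t)=\bI$. We call the algorithm \emph{mean-square stable} if, for some $K$ and some $\gamma\in(0,1)$,
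\begin{equation}\label{stab}
E\big[\bPhi^T(n,t)\bPhi(n,t)\mid\cF_t\big]\preceq K\gamma^{n-t}\bI\quad\text{a.s., for all }n\ge t\ge0.
\end{equation}
We call the data \emph{jointly exciting} if, for some $T$ and some $\delta>0$,
\begin{equation}\label{exc}
\delta_n:=\lambda_{\min}\Big(E\Big[\frac1{NT}\sum_{t=n}^{n+T-1}\sum_{k=1}^N\bZ_k(t)\,\Big|\,\cF_n\Big]\Big)\ge\delta\quad\text{a.s., for all }n.
\end{equation}
This is the APA form of the condition in \cite{gan}. It remains true, with another $\delta$, if $T$ is enlarged.

Suppose that all $h_k<1$. The product of the matrices $E[B_r(n)R_r(n)]$ over a period is then stochastic and irreducible, with positive diagonal. By the Perron--Frobenius theorem, there is a unique $T_0$-periodic sequence of positive probability vectors satisfying
\[
\pi_r^T(n)=\pi_r^T(n+1)\,E[B_r(n)R_r(n)].
\]
Define
\[
\omega_r(n)=B_r^T(n)\pi_r(n+1),\qquad \alpha_r(n)=E\,\omega_r(n).
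\]
Consider a solution of $\bx(n+1)=\bG(n)\bx(n)$, and put $\bz_k(n)=-\mu_k\bZ_k(n)\bx_k(n)$. Collect the $r$th entries of the nodes in $x^r,z^r\in\mathbb{R}^N$. Then
\begin{equation}\label{entry}
\begin{split}
x^r(n+1)&=B_r(n)\big[R_r(n)x^r(n)+z^r(n)\big],\\
E\big[\pi_r^T(n+1)x^r(n+1)\mid\cG_n\big]&=\pi_r^T(n)x^r(n)+\alpha_r^T(n)z^r(n).
\end{split}
\end{equation}
So $\alpha_{r,k}(n)$ is the weight that the network gives to an update of entry $r$ at node $k$. We call the schedule \emph{balanced} if, for every $n$, the vector $\alpha_r(n)$ does not depend on $r$.

The dependence between the two steps of \eqref{alg} enters through any numbers $q_k\in[0,1]$ with
\begin{equation}\label{qdef}
E\big[\omega_{r,k}(n)H_{r,k}(n)\big]\le q_kh_k\,\alpha_{r,k}(n)\quad\text{for all }r,n.
\end{equation}
The choice $q_k=1$ is always valid. We now check that the three schemes are balanced and admit $q_k=q(h_k)$, with $q$ as in \eqref{new}.

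In scheme U, the block of $B_r$ belonging to a cluster depends only on masks inside that cluster. The corresponding rows of $R_r$ depend only on masks outside it. Hence $E[B_rR_r]=E[B_r]E[R_r]$, and neither factor depends on $r$ or $n$. For the same reason $\omega_{r,k}$ and $H_{r,k}$ are independent, which gives $q_k=p$.

In scheme C, let $s$ be the common mask bit of an entry. The law of $(B_r,R_r)$ does not depend on $r$ or $n$, so the scheme is balanced and we drop these indices. Put $\alpha_k'=E[s\omega_k]$, so that $E[\omega_kH_k]=h_k\alpha_k'$. Since $\omega=\pi$ when $s=0$, and since $\pi=E[R^T\omega]$, we have
\[
\alpha_k=(1-p)\pi_k+\alpha_k',\qquad \pi_k\ge E[\omega_k(1-H_k)]=\alpha_k-h_k\alpha_k'.
\]
Eliminating $\pi_k$ gives $\alpha_k'\le p\alpha_k/(1-(1-p)h_k)$, as required.

In scheme P, all entries have the same matrices, and we take $q_k=1$.

For $\eta>0$, the expression $\mu\lambda(1+q(h)h/(1-h))$ with $h=\mu\eta$ increases strictly from $0$ to $\infty$ on $0<\mu<1/\eta$. We denote by $\mu^\ast$ the point at which it equals $2$.

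\subsection{Mean Error Behavior Analysis}
By a \emph{divergent instance} we mean a network and bounded regressors, with $P=1$ and satisfying A1 and A2, that have two properties:
\begin{itemize}
\item for some $T$ and $\delta>0$, we have $\sum_{t=n}^{n+T-1}\bZ_k(t)\succeq\delta\bI$ for all $k$ and $n$, on every sample path;
\item $\limsup_n\|E\bPhi(n,0)\|^{1/n}>1$.
\end{itemize}
With zero noise and identical tasks, $E\tw(n)$ is then unbounded for a suitable initial condition.

The first property can be arranged afterwards. Suppose that the regressors and masks on consecutive time blocks are i.i.d., and that the regressors take finitely many values, with $\|\bZ_k\|<\lambda_k$. Suppose also that the mean transition matrix of a block has spectral radius above one. The mean transition over $j$ blocks is its $j$th power, so the second property holds. Now merge $L$ blocks into one. In each merged block, add $\nu\be_i$ to the $i$th regressor of each node, for $i=1,\dots,L$. For small $\nu>0$ these $L$ regressors are linearly independent on every path, because $\det(X+\nu\bI)$ is a nonzero polynomial in $\nu$ for each of the finitely many matrices $X$ involved. The norm bound and the bound on the spectral radius persist by continuity. They also persist under small changes of the network weights. It is therefore enough to find a block whose mean transition has spectral radius above one.

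Until Theorem~\ref{thmA}, take $\mu_k=\mu>\mu^\ast$, $\lambda_k=\lambda$ and $\eta>0$. We can choose $h\in(0,1)$ with $h\le\mu\eta$, and $m\in(0,\mu\lambda)$, such that
\begin{equation}\label{kappa}
\kappa:=1+\frac{q(h)h}{1-h}-\frac2m>0.
\end{equation}
Indeed, take $h=\mu\eta$ if $\mu\eta<1$ and $h$ close to one otherwise, and then take $m$ close to $\mu\lambda$. Put $\beta=1-h$ and $c=1-(1-p)h$. Since $q\le1$, \eqref{kappa} implies $m>2\beta$. A regressor with any given direction $\bu$ can be scaled so that $\mu\bZ_k=m\bu\bu^T/\|\bu\|^2$.

\subsubsection{Periodic selection}
Take two single-node clusters with $h_{12}=h_{21}=h$. Let $\mu\bZ_k=m\be_1\be_1^T$ at transmission times and $\bZ_k=0$ otherwise. In one period, the difference between the first entries of the two nodes is multiplied by $1-m-2h<-1$. This gives a divergent instance.

\subsubsection{A divergence criterion for random selection}
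In schemes U and C, the matrix $W=E[B_rR_r]$ and the vectors $\pi$, $\alpha$ are constant. The following argument needs only that $1$ is a simple eigenvalue of $W$ and that the other eigenvalues lie in the open unit disc. Consider the controlled system
\begin{equation}\label{ctrl}
\xi(0)=0,\qquad \xi(t+1)=B_2(t)\big[R_2(t)\xi(t)+y(t)\big],
\end{equation}
where $y(t)\in\mathbb{R}^N$ is a function of the masks before time $t$. We claim that a divergent instance exists if some control and some $T$ give
\begin{equation}\label{gain}
\Gamma_T:=-\sum_{t=0}^T\sum_k\alpha_k\,E\Big[y_k(t)\Big(\xi_k(t)+\frac{y_k(t)}m\Big)\Big]>0.
\end{equation}

To prove this, put $b_k(t)=-\xi_k(t)-y_k(t)/m$. For a small real $\tau$, give node $k$ at time $t\le T$ the regressor direction $\tau b_k(t)\be_1+\be_2$, scaled as above. These regressors take finitely many values. Start from $x^1(0)=\one$, with all other entries zero. We show by induction that
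\[
x^1(t)=\one+O(\tau^2),\qquad x^2(t)=\tau\xi(t)+O(\tau^3).
\]
If this holds at time $t$, the inner product of $\bx_k(t)$ with the regressor direction is $-\tau y_k(t)/m+O(\tau^3)$. The two nonzero entries of $\bz_k(t)$ are therefore
\[
[z^1(t)]_k=\tau^2b_k(t)y_k(t)+O(\tau^4),\qquad [z^2(t)]_k=\tau y_k(t)+O(\tau^3),
\]
and \eqref{entry} completes the induction.

Let $F(\tau)$ be the $N\times N$ block of $E\bPhi(T+1,0)$ that maps first entries to first entries. The second line of \eqref{entry} gives
\[
\pi^TF(\tau)\one=1+\tau^2\Gamma_T+O(\tau^4).
\]
Replacing $\tau$ by $-\tau$ conjugates every $\bG(t)$ by the map that reverses the sign of all first entries. Hence the smooth function $F$ is even, and $F(\tau)=W^{T+1}+O(\tau^2)$. By first-order perturbation of a simple eigenvalue, $F(\tau)$ has an eigenvalue equal to $\pi^TF(\tau)\one+O(\tau^4)$. This exceeds one for small $\tau\ne0$.

Repeat the construction on consecutive blocks, drawing the sign of $\tau$ uniformly and independently for each block. The random sign cancels all terms of the mean transition matrix that couple first entries with other entries. That matrix thus has $F(\tau)$ as a direct summand, which proves the claim.

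\subsubsection{Coordinated selection}
Take the clusters $\{1,2\}$ and $\{3,4\}$, with $h_{14}=h_{41}=h_{23}=h_{32}=h$. For now let $a_{11}=a_{12}=a_{33}=a_{34}=1$, so that nodes $2$ and $4$ copy what nodes $1$ and $3$ send. The eigenvalues of $W$ are $1$, $1-2ph$, $1-p$ and $1-p$. Also $\pi^T=\frac12(\beta,h,\beta,h)$ and $\alpha_1=\alpha_3=c/2$.

Use controls with $y_2=y_4=0$ and $y_3=-y_1$. Then $\xi_3=-\xi_1$ and $\xi_4=-\xi_2$. Set $y_1(0)=1$. If entry $2$ is not sent at time $0$, use zero control afterwards. If it is sent, then $\xi_1(1)=\xi_2(1)=1$, and for $t\ge1$ we use
\[
y_1(t)=-\beta\big(\xi_1(t)+\xi_2(t)\big).
\]
Under this feedback, a transmission replaces both $\xi_1$ and $\xi_2$ by $\beta\xi_1-h\xi_2+y_1=-\xi_2$. A silent step leaves $\xi_2$ unchanged and multiplies $\xi_1+\xi_2$ by $h$. Consequently $|\xi_2|=1$ and $\xi_1+\xi_2=2h^j\xi_2$, where $j$ counts the silent steps since the last transmission. It follows that
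\[
-y_1\Big(\xi_1+\frac{y_1}m\Big)=\beta\Big[4\Big(1-\frac\beta m\Big)h^{2j}-2h^j\Big].
\]
As $t\to\infty$, the law of $j$ tends to the geometric law $p(1-p)^j$. Given a transmission at time $0$, the expectation of the last expression therefore tends to
\[
2p\beta\Big[\frac{2(1-\beta/m)}{1-(1-p)h^2}-\frac1c\Big]
=\frac{2p\beta^2}{1-(1-p)h^2}\Big[1+\frac{ph}{\beta c}-\frac2m\Big].
\]
The last bracket equals $\kappa>0$. Thus $\Gamma_T\to\infty$ and the criterion applies. A small change of the $a_{lk}$ then makes all intra-cluster weights positive, so that A1 holds.

\subsubsection{Uncoordinated selection}
Take a ring of $N\ge3$ single-node clusters with $h_{k,k+1}=h$, indices being read modulo $N$. Then $B_r=\bI$ and $\alpha=\pi=\one/N$. In this construction we use the inner product $\langle x,x'\rangle=N^{-1}\sum_kx_kx_k'$ and its norm. Put $(\nabla x)_k=x_{k+1}-x_k$, so that $\langle x,\nabla x\rangle=-\|\nabla x\|^2/2$. Define
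\[
\vartheta=|e^{2\pi i/N}-1|,\qquad \chi=c(1-c),\qquad \varsigma=h^2p(1-p),\qquad \zeta=1+c(e^{2\pi i/N}-1)=|\zeta|e^{i\varphi}.
\]
Then $|\zeta|^2=1-\chi\vartheta^2$, $\vartheta\sim2\pi/N$ and $\varphi=O(1/N)$.

The control sustains a traveling wave. Let $\bar\xi_k(t)=\cos(2\pi k/N+t\varphi)$, and set
\[
y(0)=\bar\xi(1),\qquad y(t)=\beta\nabla\xi(t)+f(t),\qquad f(t)=(1-|\zeta|)\,\bar\xi(t+1)\qquad(t\ge1).
\]
Then $\xi(1)=\bar\xi(1)$, and for $t\ge1$ the system \eqref{ctrl} becomes
\begin{equation}\label{ring}
\xi(t+1)=\xi(t)+c\nabla\xi(t)+f(t)+\nu(t),\qquad \nu_k(t)=h\big(s_{k+1,2}(t)-p\big)(\nabla\xi(t))_k.
\end{equation}
Induction gives $E\xi(t)=\bar\xi(t)$. Since $\|\nabla\bar\xi(t)\|^2=\vartheta^2/2$, we obtain
\[
\Sigma_T:=\sum_{t=1}^TE\|\nabla\xi(t)\|^2\ge T\vartheta^2/2.
\]
Moreover, $\|f(t)\|=O(N^{-2})$ and
\[
2\langle\bar\xi(t),f(t)\rangle=(1-|\zeta|)\cos\varphi=\chi\vartheta^2/2+O(N^{-4}).
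\]
Substitution into \eqref{gain} yields
\begin{equation}\label{g1}
2\Gamma_T=-\frac1m+\beta\Big(1-\frac{2\beta}m\Big)\Sigma_T-\frac{T\chi\vartheta^2}2+T\,O(N^{-3}),
\end{equation}
where the implied constant does not depend on $T$.

Let $\Pi$ subtract the spatial average, and put $Y(t)=E\|\Pi(\xi(t)-\bar\xi(t))\|^2$. For every $x$ we have $\|\Pi(x+c\nabla x)\|^2=\|\Pi x\|^2-\chi\|\nabla x\|^2$. Given the past, the variables $\nu_k(t)$ are centered and independent. Therefore \eqref{ring} gives
\[
Y(t+1)=Y(t)-\chi\Big(E\|\nabla\xi(t)\|^2-\frac{\vartheta^2}2\Big)+\Big(1-\frac1N\Big)\varsigma\,E\|\nabla\xi(t)\|^2.
\]
Sum this identity, starting from $Y(1)=0$, and use the result to eliminate $T\chi\vartheta^2/2$ from \eqref{g1}. Since $\chi-\varsigma=(1-p)h\beta$, we get
\begin{equation}\label{g2}
2\Gamma_T=-\frac1m+\Big(\beta^2\kappa-\frac\varsigma N\Big)\Sigma_T-Y(T+1)+T\,O(N^{-3}).
\end{equation}
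Fix $N$ so large that \eqref{g2} and $\Sigma_T\ge T\vartheta^2/2$ imply
\[
2\Gamma_T\ge-1/m+T\beta^2\kappa\vartheta^2/4-Y(T+1).
\]
If $\Sigma_T/T$ is bounded, then $E\|\nabla\xi(T+1)\|^2$ is bounded along a subsequence. So is $Y(T+1)$, because $\|\Pi x\|\le\|\nabla x\|/\vartheta$ on the ring. Hence $\Gamma_T>0$ for some $T$. If $\Sigma_T/T$ is unbounded, the same conclusion follows from \eqref{g1} and $m>2\beta$. The criterion applies in both cases.

The three constructions prove the following result.

\begin{theorem}\label{thmA}
Let $L\ge2$, $\eta>0$ and $0<\lambda\le1$, and fix any mask law of type U, C or P. For every common step size $\mu>\mu^\ast$, there is a divergent instance with $\|\bZ_k(n)\|\le\lambda$.
\end{theorem}

\subsubsection{Unbalanced schedules}
Now fix any network, any step sizes with $h_k<1$, and an unbalanced schedule. Two different probability vectors are not proportional. Hence there are entries $r\ne r'$ and two pairs $(k_i,n_i)$, $0\le n_i<T_0$, for which the ratios
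\[
\varrho_i=\alpha_{r',k_i}(n_i)/\alpha_{r,k_i}(n_i),\qquad i=1,2,
\]
satisfy $\varrho_1<\varrho_2$. Choose $b_1,b_2>0$ with
\begin{equation}\label{slopes}
1<b_1/b_2<\varrho_2/\varrho_1.
\end{equation}
At the times $n\equiv n_i\pmod{T_0}$, give node $k_i$ a fixed nonzero multiple of $\be_r+b_i\be_{r'}$ as its regressor. Let all other regressors vanish.

Multiply the two nonzero matrices $\bZ_{k_i}(n_i)$ by a parameter $\tau$. Let $\Psi(\tau)$ be the resulting mean transition matrix over one period, restricted to the entries $r$ and $r'$. Each of the two matrices has rank one and enters $\Psi$ affinely. Thus $\det(\bI-\Psi)$ is affine in each of their scale factors, and it has degree at most two in $\tau$.

The matrix $\Psi(0)$ is a direct sum of two primitive stochastic matrices. Its eigenvalue $1$ has the right eigenvector $\one$ in each summand, and the left eigenvectors $\pi_r(0)$ and $\pi_{r'}(0)$. By the definition of $\alpha_r$, the compression of $-\Psi'(0)$ to these eigenvectors is
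\[
X=\sum_{i=1}^2c_i\begin{bmatrix}1\\ \varrho_ib_i\end{bmatrix}\begin{bmatrix}1&b_i\end{bmatrix},\qquad c_1,c_2>0.
\]
By \eqref{slopes}, $\det X=c_1c_2(\varrho_2b_2-\varrho_1b_1)(b_2-b_1)<0$. A Schur complement gives
\[
\det(\bI-\Psi(\tau))=K\tau^2\det X+O(\tau^3).
\]
Here $K$ is the determinant of $\bI-\Psi(0)$ on the complementary invariant subspace. It is positive because $\Psi(0)$ has spectral radius below one there. The degree bound forces the remainder to vanish, so $\det(\bI-\Psi(1))<0$. The characteristic polynomial of $\Psi(1)$ therefore has a real root above one. The regressors may be arbitrarily small, so we have proved the following.

\begin{theorem}\label{thmB}
Fix a network satisfying A1, positive step sizes with $h_k<1$, and an unbalanced schedule as in A2. Then, however small the bounds $\lambda_k>0$ are, some deterministic periodic regressors make this network a divergent instance.
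\end{theorem}

\subsection{Mean-Square Error Behavior Analysis}
In this subsection the schedule is balanced, \eqref{qdef} holds, and
\begin{equation}\label{cond}
h_k<1,\qquad \mu_k\lambda_k\Big(1+\frac{q_kh_k}{1-h_k}\Big)<2\qquad\text{for all }k.
\end{equation}
We show that \eqref{stab} and \eqref{exc} are then equivalent, and we bound the steady-state error. By continuity, there are $\theta\in(\max_kh_k,1)$ and $\kappa_0>0$ such that
\begin{equation}\label{slack}
\mu_k\lambda_k\Big(1+\frac{q_kh_k}{\theta-h_k}\Big)\le2-\kappa_0\qquad\text{for all }k.
\end{equation}

\subsubsection{An energy inequality}
For a solution of $\bx(n+1)=\bG(n)\bx(n)$, define
\[
V_n=\sum_{r,k}\pi_{r,k}(n)\,[\bx_k(n)]_r^2.
\]
This lies between two fixed positive multiples of $\|\bx(n)\|^2$. Fix an entry and a time, omit their indices, and put
\[
\Delta_k=\sum_lh_{kl}s_l(x_l-x_k),\qquad Q_k=\sum_lh_{kl}s_l(x_l-x_k)^2,\qquad \phi_k=x_k+z_k+\Delta_k.
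\]
The identity $2x_k(x_l-x_k)=x_l^2-x_k^2-(x_l-x_k)^2$ gives
\[
\phi_k^2=\sum_lR_{kl}x_l^2+2x_kz_k+(z_k+\Delta_k)^2-Q_k.
\]
By the Cauchy--Schwarz inequality, $\Delta_k^2\le H_kQ_k$. For $H_k>0$ it follows that
\[
(z_k+\Delta_k)^2\le\frac{\theta}{\theta-H_k}z_k^2+\frac\theta{H_k}\Delta_k^2\le\Big(1+\frac{H_k}{\theta-h_k}\Big)z_k^2+\theta Q_k.
\]
The outer inequality also holds when $H_k=0$. For the combination step $x^+=B\phi$, we have
\[
(x_k^+)^2=\sum_lB_{kl}\phi_l^2-Q_k',\qquad Q_k'=\sum_lB_{kl}(\phi_l-x_k^+)^2.
\]
Write $\pi^+=\pi_r(n+1)$. Combining these relations gives
\begin{equation}\label{path}
\begin{split}
\sum_k\pi_k^+(x_k^+)^2\le{}&\sum_l\big[(BR)^T\pi^+\big]_l\,x_l^2+\sum_k\omega_k\Big[2x_kz_k+\Big(1+\frac{H_k}{\theta-h_k}\Big)z_k^2\Big]\\
&-\sum_k\big[(1-\theta)\omega_kQ_k+\pi_k^+Q_k'\big].
\end{split}
\end{equation}

Take the expectation given $\cG_n$, which determines $x$ and $z$, and sum over the entries. The first term on the right becomes $V_n$. In the second term, balance lets us take the common weight $\alpha_k(n)$ outside the sum over $r$. By \eqref{qdef}, this term is at most
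\[
\sum_k\alpha_k(n)\Big[2\bx_k^T\bz_k+\Big(1+\frac{q_kh_k}{\theta-h_k}\Big)\|\bz_k\|^2\Big]\le-\kappa_0\sum_k\alpha_k(n)\mu_k\bx_k^T\bZ_k\bx_k.
\]
The last step uses $\bZ_k^2\preceq\lambda_k\bZ_k$ and \eqref{slack}. All the weights are bounded away from zero, because $\omega_k\ge a_{kk}\pi_k^+$. Thus there is $\kappa_1>0$ such that
\begin{equation}\label{diss}
E[V_{n+1}\mid\cG_n]\le V_n-\kappa_1E[J(n)\mid\cG_n],\qquad J(n)=\sum_k\bx_k^T\bZ_k\bx_k+\sum_{r,k}(Q_{r,k}+Q_{r,k}').
\end{equation}

\subsubsection{Contraction over a window}
Fix $T\ge T_0$ and an $\cF_n$-measurable vector $\bx(n)$. Put $\cJ=\sum_{t=n}^{n+T-1}J(t)$. Each displacement of the state is controlled by $J$, since
\[
\|\bz_k\|^2\le\mu_k^2\,\bx_k^T\bZ_k\bx_k,\qquad \Delta_k^2\le Q_k,\qquad (x_k^+-\phi_k)^2\le Q_k'/a_{kk}.
\]
Adding up the displacements gives, on every sample path,
\begin{equation}\label{move}
\|\bx(t+1)-\bx(n)\|^2+\|\bphi(t)-\bx(n)\|^2\le K\cJ,\qquad n\le t<n+T,
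\end{equation}
where $\bphi(t)$ collects the intermediate values $\phi_k$ of all entries.

Consider an edge $k\to l$. If it joins two clusters, then $s_l(x_l-x_k)^2\le Q_k/h_{kl}$. If it lies within a cluster, then $s_l(\phi_l-x_k^+)^2\le Q_k'/a_{lk}$. In either case, \eqref{move} implies
\[
s_{l,r}(t)\,[\bx_l(n)-\bx_k(n)]_r^2\le K\cJ.
\]
Choose a time $t$ in the window with $Es_{l,r}(t)>0$, and condition on $\cF_n$. Summing over the entries and along paths of the graph, we obtain
\begin{equation}\label{cons}
\|\bx_k(n)-\bx_1(n)\|^2\le K\,E[\cJ\mid\cF_n]\qquad\text{for all }k.
\end{equation}
Next, since $0\preceq\bZ_k\preceq\bI$,
\[
\bx_1^T(n)\bZ_k(t)\bx_1(n)\le2\bx_k^T(t)\bZ_k(t)\bx_k(t)+2\|\bx_k(t)-\bx_1(n)\|^2.
\]
Sum over $k$ and $t$, and condition on $\cF_n$. By \eqref{move} and \eqref{cons}, we get $\delta_n\|\bx_1(n)\|^2\le KE[\cJ\mid\cF_n]$. Since $\delta_n\le1$, another use of \eqref{cons} gives $\delta_nV_n\le KE[\cJ\mid\cF_n]$. Summing \eqref{diss} over the window now yields
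\begin{equation}\label{contr}
E[V_{n+T}\mid\cF_n]\le(1-\kappa_2\delta_n)V_n.
\end{equation}
The constant $\kappa_2\in(0,1)$ depends only on the network weights, the mask law, $T$, and the numbers $\eta$, $\mu_k$, $\lambda_k$. No lower bound on $\delta_n$ has been used so far. Under \eqref{exc}, iterating \eqref{contr} proves \eqref{stab}.

Conversely, assume \eqref{stab}. Choose $T$ so that the bound in \eqref{stab} over $T$ steps is at most $\bI/4$. Let $\bx=\one\otimes\mathbf{a}$, where $\mathbf{a}\in\mathbb{R}^L$ is fixed. Both $\mathcal{B}(t)$ and $\mathcal{R}(t)$ leave $\bx$ unchanged, so telescoping gives
\[
\bx-\bPhi(n+T,n)\bx=\sum_{t=n}^{n+T-1}\bPhi(n+T,t+1)\,\mathcal{B}(t)\,\mathrm{col}\{\mu_k\bZ_k(t)\mathbf{a}\}.
\]
Given $\cF_n$, the mean square of the left side is at least $\|\bx\|^2/4$. The squared norm of the right side is at most $K\sum_{t,k}\mathbf{a}^T\bZ_k(t)\mathbf{a}$. Applying this to all rational $\mathbf{a}$ proves \eqref{exc}.

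\subsubsection{Steady-state error}
Let $\sigma^2=\sup_{k,n}E\|\bv_k(n)\|^2$ be finite. Let $d_\star$ be the largest value of $\|\bw_l^\star-\bw_k^\star\|$ over the edges. By \eqref{err}, $E\|\bg(t)\|^2\le K(\sigma^2/\varepsilon+\eta^2d_\star^2)$ and
\begin{equation}\label{voc}
\tw(n)=\bPhi(n,0)\tw(0)-\sum_{t=0}^{n-1}\bPhi(n,t+1)\bg(t).
\end{equation}
The vector $\bg(t)$ is $\cF_{t+1}$-measurable. Hence \eqref{stab} and Minkowski's inequality give
\begin{equation}\label{msd}
E\|\tw(n)\|^2\le K\gamma^n\|\tw(0)\|^2+K\big(\sigma^2/\varepsilon+\eta^2d_\star^2\big).
\end{equation}
The noise need not be white, so its reuse in $P$ consecutive updates is covered.

\subsubsection{Colored Gaussian inputs}
Gaussian inputs need not satisfy the almost sure bound \eqref{exc}, but \eqref{contr} still applies to them. Suppose that the inputs, the noises and the masks are three independent families. Suppose also that node $1$ has a tapped delay line fed by a stationary zero-mean Gaussian signal, whose spectral density lies in $[f_-,f_+]\subset(0,\infty)$. The other inputs are arbitrary. Let $\cF_0$ be generated by the entire input sequences. Then every $\delta_n$ is $\cF_0$-measurable.

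Take $T\ge\max(T_0,2L+P)$. Let $\delta_n'\le\delta_n$ be obtained by keeping in \eqref{exc} only the last $L$ matrices of node $1$. It depends only on the $T$ input samples in the window. It is positive for Lebesgue-almost all values of these samples. Indeed, the range of $\bZ_1(t)$ contains $\bu_1(t)$, and the determinant of $L$ consecutive regressors is a nonzero polynomial in the samples.

The covariance matrix of the samples in any $j$ disjoint windows has its eigenvalues in $[f_-,f_+]$. Their density is therefore at most $(f_+/f_-)^{jT/2}$ times that of white Gaussian noise of variance $f_+$. Consequently
\[
\Pr\{\delta'\le\delta\text{ in all }j\text{ windows}\}\le\big[(f_+/f_-)^{T/2}\,{\textstyle\Pr_{\rm white}}\{\delta_0'\le\delta\}\big]^j\le16^{-j}
\]
for a sufficiently small $\delta>0$. By a union bound, the probability that $\delta'\le\delta$ in at least half of $j$ consecutive windows is at most $2^j16^{-j/2}$. Hence, for every $n$,
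\[
E\prod_{i=0}^{j-1}(1-\kappa_2\delta_{n+iT})\le2^{-j}+(1-\kappa_2\delta)^{j/2}.
\]
The bound on $E\|\bg(t)\|^2$ also holds conditionally on $\cF_0$. Iterate \eqref{contr} for each term of \eqref{voc} given $\cF_0$, and then average over the inputs. Minkowski's inequality again gives \eqref{msd}.

The results of this subsection are collected below.

\begin{theorem}\label{thmC}
Assume A1, A2, a balanced schedule and \eqref{cond}. For every projection order, the algorithm \eqref{alg} is mean-square stable if and only if the data are jointly exciting. In that case \eqref{msd} holds. The bound \eqref{msd} also holds under the Gaussian input model above, without assuming \eqref{exc}.
\end{theorem}

By Theorem~\ref{thmB}, the balance assumption cannot be dropped for any network or schedule. Now call a common step size \emph{safe} if it gives mean-square stability for all networks satisfying A1, all projection orders, and all jointly exciting data satisfying A2 with $\lambda_k=\lambda$. Since $h_k\le\mu\eta$ and $q(h)h/(1-h)$ is increasing, \eqref{new} implies \eqref{cond}. Theorems~\ref{thmA} and~\ref{thmC} therefore give the main result.

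\begin{theorem}[Exact step-size limits]\label{main}
Let $L\ge2$, $\eta>0$ and $0<\lambda\le1$. For each of the schemes U, C and P, every $\mu\in(0,\mu^\ast)$ is safe. No $\mu>\mu^\ast$ is safe, even if only boundedness of the mean error is required. The limits for schemes U and P are
\[
\mu_U^\ast=\frac4{\lambda+2\eta+\sqrt{(\lambda-2\eta)^2+8p\lambda\eta}},\qquad \mu_P^\ast=\frac2{\lambda+2\eta}.
\]
The limit $\mu_C^\ast$ is the unique root in $(0,1/\eta)$ of
\[
\mu\lambda\big[p+(1-p)(1-\mu\eta)^2\big]=2(1-\mu\eta)\big(1-(1-p)\mu\eta\big).
\]
\end{theorem}

For $p=1$ the three limits coincide. For $0<p<1$, comparison in \eqref{new} gives
\[
\frac2{\lambda+2\eta}=\mu_P^\ast<\mu_C^\ast<\mu_U^\ast<\frac2{\lambda+2\eta p}.
\]
Random selection thus widens the safe range relative to full diffusion, whereas periodic selection does not. As $\eta\to0$, both random limits equal $2/(\lambda+2\eta p)-O(\eta^2)$. In this sense the dependence on $p$ in \eqref{old} is correct to first order. For $\eta=0$, Theorem~\ref{thmC} applies to each strongly connected cluster whenever $\mu\lambda<2$.

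Theorem~\ref{main} is a worst-case statement, and it does not decide the single point $\mu=\mu^\ast$. Its divergent instances have order $P=1$ and regressors without shift structure. In schemes U and C those regressors depend on earlier masks, as A2 permits. A particular network or a narrower class of inputs may tolerate larger step sizes.

\section{Numerical Examples}
The values in this section are computed from the analysis. Table~\ref{tab} lists the limits for $\lambda=1$ and $\eta=1/2$. For the value $\eta=0.0018$ used in \cite{gc}, every $\mu\le1.99$ is safe in all three schemes.

\begin{table}[h]
\centering
\caption{Step-size limits for $\lambda=1$ and $\eta=1/2$}\label{tab}
\begin{tabular}{c|cccc}
$p$&$\mu_P^\ast$&$\mu_C^\ast$&$\mu_U^\ast$&$2/(\lambda+2\eta p)$\\\hline
$1$&$1$&$1$&$1$&$1$\\
$1/2$&$1$&$1.093$&$1.172$&$1.333$\\
$1/4$&$1$&$1.195$&$1.333$&$1.600$
\end{tabular}
\end{table}

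Three small networks show the role of the hypotheses. Two of them use \emph{sequential} selection \cite{arab1}, in which the entries are split into at least two groups that are sent in turn.
\begin{itemize}
\item \emph{Condition \eqref{old} does not give mean-square stability, even for constant data.} Take two single-node clusters with $\rho_{12}=\rho_{21}=1$ and $\bZ_k=\lambda\be_1\be_1^T$, $\lambda<1$. At each step, the difference between their first entries is multiplied by $1-\mu\lambda-\mu\eta(s_1+s_2)$. In scheme U, this factor has second moment
\[
\big(1-\mu(\lambda+2\eta p)\big)^2+2\mu^2\eta^2p(1-p).
\]
For $\eta>0$ and $0<p<1$, this exceeds one when $\mu$ is just below the bound \eqref{old}.

\item \emph{Uncoordinated sequential selection can diverge at every step size.} Take one cluster of two nodes, with all $a_{lk}=1/2$, $L=2$ and $P=1$. Node $1$ sends entry $1$ at even times and entry $2$ at odd times. Node $2$ does the opposite. The weights $(\alpha_{1,1},\alpha_{2,1})$ of node $1$ are $(2/3,1/3)$ at even times and $(1/3,2/3)$ at odd times. Feed the delay line of node $1$ with $3,4,3,4,\dots$, taking the value $3$ at even times, and give node $2$ zero input. Then \eqref{slopes} reads $1<16/9<4$, and the transition matrix over one period satisfies
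\[
\det(\bI-\Psi)=-\frac7{500}\Big(\frac{25\mu}{\varepsilon+25}\Big)^2<0.
\]
The network is unstable for every $\mu>0$, although node $1$ alone is stable for $0<\mu<2$.

\item \emph{Coordination does not repair sequential selection in a multi-task network.} Let $0<\mu\eta<1$, and let $B$, $R$ be the matrices of an entry that all nodes send. Under coordinated sequential selection, $\pi_r(n)$ is the left Perron vector $\pi$ of $BR$. The vector $\alpha_r(n)$ equals $B^T\pi$ for sent entries and $\pi$ for the others. So the schedule is balanced exactly when $B$ and $R$ have a common left fixed probability vector. Take the clusters $\{1,2\}$ and $\{3,4\}$ with combination weights $1/2$, and the inter-cluster links $1$--$3$, $1$--$4$ and $2$--$4$. Use the rule $\rho_{kl}=|\mathcal{N}_k\setminus\mathcal{C}(k)|^{-1}$ of \cite{gc}. The only left fixed probability vector of $R$ is $(2,1,1,2)/6$, and $B$ does not fix it. Hence Theorem~\ref{thmB} applies for every $\mu\in(0,1/\eta)$. If instead $B$ and $R$ are doubly stochastic, the schedule is balanced, and Theorem~\ref{thmC} applies for $\mu<2/(\lambda+2\eta)$.
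\end{itemize}

\section{Conclusions}
We obtained the exact worst-case step-size limits of multi-task partial diffusion APA under uncoordinated, coordinated and periodic selection, without assuming independent or stationary data. The limits are the same in the mean and mean-square senses, and they do not depend on the filter length. Below them, joint excitation is equivalent to mean-square stability for every network and projection order. A general schedule has such a guarantee exactly when it is balanced, a property that sequential selection can lack.

\end{document}
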